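# A Sharp, Depth-free Threshold for Attention-based Resilient Secondary Control of Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascading faults can leave a microgrid controller with more misbehaving neighbors than normal ones. The DACC protocol of Li and Wang responds with softmax weights on filtered discrepancies. In their model the reference is static, initial errors are at most $c_n$, and false messages have filtered root-mean-square error at least $c_m$. Their design needs a layered graph and a ratio $c_m/c_n$ that grows like the square root of its depth. We prove that $c_m>3c_n$ suffices at every depth. With a large enough gain and a slow filter, the unmodified protocol makes the overshoot and the ultimate error arbitrarily small, provided every normal follower is reachable from a normal leader through normal agents. If $c_m\le 3c_n$, a seven-agent network defeats every choice of parameters. The gain is not explicit in general. When followers also weight their own states, we give an explicit gain that is linear in the depth.

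*Keywords:* leader-follower consensus, secondary control, softmax weights, Byzantine agents.

## 1. Introduction

An islanded microgrid (MG) relies on its distributed energy sources (DESs) to restore frequency and share load. Distributed secondary control does this by spreading a reference from a few leaders through a communication network. Failures tend to cluster, so a normal DES may hear more false values than true ones. This is the regime of high-density misbehaving agents (HDMA) [1].

Three lines of work are relevant. 1) Trimming algorithms [2] discard extreme values and make no assumption on false messages. With $f$ misbehaving neighbors per agent, they track a static leader on strongly $(2f+1)$-robust graphs [3], and multi-hop relays relax the graph condition [4]. 2) Trust-based algorithms [5] tolerate a misbehaving majority, but use stochastic side information about each sender. 3) Reputation algorithms compute weights from past discrepancies. The recent guarantee of Huang, Liu and Shi [6] assumes an undirected graph, bounded false messages, and an honest majority around every honest agent.

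The closest work belongs to the third line. Li and Wang [1] introduced the discounted attention-type confidence-based consensus (DACC) protocol for false messages that are separated, on average, from the normal range. Their main theorem [1, Theorem 2] concerns graphs with $h$ layers in which each follower has at least $g+f$ neighbors in the preceding layer. It requires $\sigma[(c_m-c_n)^2-hc_n^2]$, where $\sigma$ is the gain, to be at least a quantity that is positive whenever $f\ge g$ and $c_m>2c_n$. In that regime it therefore needs
$$c_m>(1+\sqrt h)\,c_n. \tag{1}$$
When feasible parameters exist is left open in [1, Remark 5].

Condition (1) arises from multiplying worst-case weights along a path of length $h$. We show that the dynamics cannot sustain this worst case. For a static reference and the separation assumption above, our contributions are as follows.

1. If $c_m>3c_n$, the unmodified protocol, with a large gain and a slow filter, meets any positive tolerance on overshoot and ultimate error. Only reachability through normal agents is required. Depth and the proportion of misbehaving neighbors are unrestricted (Theorem 1).
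2. The constant $3$, the reachability condition and the exponent of our ultimate error bound are all optimal for DACC. Some overshoot is unavoidable in general, which corrects the safety claim of [1] (Proposition 1).
3. If each follower also has a self-loop, we give an explicit design with a fixed filter parameter and a gain of order $h$ (Theorem 2).

Section 2 formulates the problem and Section 3 gives the protocol and parameters. Section 4 contains the results, Section 5 an example and Section 6 the conclusion. Two lemmas are proved in the appendices.

## 2. Preliminaries and Problem Formulation

### 2.1 Notation

The maximum norm is $\|\cdot\|$. For $\eta\in(0,1]$ and a sequence $x$, let
$$\langle x\rangle^\eta_0=x(0),\qquad \langle x\rangle^\eta_k=(1-\eta)\langle x\rangle^\eta_{k-1}+\eta x(k).$$
This is a weighted mean of $x(0),\dots,x(k)$ in which $x(k)$ has weight at least $\eta$. The symbols $o$, $O$ and $\asymp$ (equality up to constant factors) refer to $\sigma\to\infty$.

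### 2.2 Graph theory

The agents form a fixed digraph with at most $N$ nodes, divided into leaders and followers. Follower $i$ hears a nonempty set $\mathcal V_i^{in}$ of at most $d$ agents. Self-loops are allowed but not assumed. The graph is *strongly $r$-robust* with respect to the leaders if every nonempty set of followers has a member with at least $r$ in-neighbors outside that set [3].

### 2.3 Modelling of the MG system

We use the model of [1]. DES $i$ obeys the droop law $\omega_i=\theta_i-m_iP_i$. The secondary controller replaces the set point $\theta_i$ by a weighted mean of the values it receives. Intact leaders send a constant reference $\theta^l$.

Put $e_i=\theta_i-\theta^l$, and let $z_{ij}(k)$ be the value that $i$ receives from $j$, minus $\theta^l$. Then
$$e_i(k+1)=\sum_{j\in\mathcal V_i^{in}}a_{ij}(k)z_{ij}(k). \tag{2}$$

### 2.4 Modelling of misbehaving agents

Let $\mathcal V_L$, $\mathcal V_F$ and $\mathcal V_M$ be the normal leaders, normal followers and misbehaving agents. Put $n=|\mathcal V_F|$ and $\mathbf e=(e_i)_{i\in\mathcal V_F}$. A normal agent $j$ sends $z_{ij}=e_j$, with $e_j=0$ on $\mathcal V_L$. Each normal follower has at most $f$ misbehaving neighbors, where $1\le f\le N$ is arbitrary. Throughout, $0<c_n<c_m$ and $\|\mathbf e(0)\|\le c_n$.

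We write $i\to j$, and call this an *arc*, if $i\in\mathcal V_F$ and $j\in\mathcal V_i^{in}$ is normal. Arcs point against the flow of information.

**Assumption 1.** From every normal follower, some path of arcs leads to $\mathcal V_L$.

The *depth* $h$ is the largest length of a shortest such path. The layer condition of [1] with $g\ge1$ implies Assumption 1.

**Assumption 2.** For some $\eta_0\in(0,1]$, we have $\langle z_{ij}^2\rangle_k^{\eta_0}\ge c_m^2$ for all $k\ge0$, $i\in\mathcal V_F$ and $j\in\mathcal V_i^{in}\cap\mathcal V_M$.

This is the lower bound that the Fourier condition in [1, Assumption 2] is introduced to provide. False messages may be unbounded, adaptive and different for different receivers. They may also enter the normal range at times.

### 2.5 Problem formulation

**Definition 1.** Let $\epsilon\in(0,c_n)$. The system is *leader-follower resilient uniformly ultimately bounded (LRUUB) with tolerance $\epsilon$* if there is a $k_f$ such that every trajectory allowed above satisfies:

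- Safety: $\|\mathbf e(k)\|\le c_n+\epsilon$ for all $k$.
- Ultimate bound: $\|\mathbf e(k)\|\le\epsilon$ for all $k>k_f$.

In [1] the safety bound is $c_n$. Proposition 1(b) shows that the margin is needed.

*Problem:* For which graphs and which $c_m,c_n$ can DACC be tuned to achieve LRUUB with any given tolerance?

## 3. Resilient Protocol Design

### 3.1 Weight design

We keep the weights of [1]:
$$r_{ij}(k)=\langle(e_i-z_{ij})^2\rangle^\eta_k,\qquad a_{ij}(k)=\frac{e^{-\sigma r_{ij}(k)}}{\sum_{l\in\mathcal V_i^{in}}e^{-\sigma r_{il}(k)}}. \tag{3}$$

For the analysis, let $\rho_i=\min_{j:i\to j}r_{ij}$, and call $\gamma_{ij}=r_{ij}-\rho_i$ the *cost* of the arc $i\to j$. Renormalizing the weights over arcs gives
$$p_{ij}=\frac{e^{-\sigma\gamma_{ij}}}{\sum_{l:i\to l}e^{-\sigma\gamma_{il}}}\in\big[d^{-1}e^{-\sigma\gamma_{ij}},\,e^{-\sigma\gamma_{ij}}\big]. \tag{4}$$
Define the disturbance $w_i$ by
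$$e_i(k+1)=\sum_{j:i\to j}p_{ij}(k)e_j(k)+w_i(k). \tag{5}$$

### 3.2 Parameter design

**Design A (any graph).** Take $\sigma$ large and $\eta=\sigma^{-(N+1)}$.

**Design B (every normal follower has a self-loop, counted in $d$).** Suppose $B=c_n+\epsilon<c_m/3$. Take any $\eta\in(0,\eta_0]$ and any $\sigma\ge B^{-2}$ with
$$\sigma(c_m-3B)(c_m+B)\ge H\ln d+2h+\ln\frac{4Hf(c_m-B)}{s\sqrt\eta}, \tag{6}$$
where $s=\min\{\sigma^{-1/2},\epsilon/2\}$ and $H=h+\lceil\eta^{-1}\ln(4\sigma B^2)\rceil$.

With the other data fixed, the right side of (6) is at most a constant times $h+\ln\sigma$ for large $\sigma$. So (6) always has a solution of order $h$. A self-loop needs no communication.

## 4. Main Results

### 4.1 Necessary conditions for LRUUB

**Proposition 1.** *For all $\sigma>0$ and $\eta\in(0,1]$, constant false messages satisfying Assumption 2 can cause the following.*

*(a) If Assumption 1 fails, $\|\mathbf e(k)\|\ge c_n$ for all $k$.*

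*(b) If a normal follower has a misbehaving neighbor, $\|\mathbf e(k)\|\ge d^{-1}c_me^{-\sigma c_m^2}$ for all $k\ge1$. If that follower hears no normal leader, also $\|\mathbf e(1)\|>c_n$.*

*(c) If $c_m\le3c_n$, then $\|\mathbf e(k)\|\ge\frac85c_n$ for all $k\ge1$ on a seven-agent network that satisfies the layer condition of [1] with $h=2$, $g=1$, $f=2$.*

*Proof.* For (a) and (b), start all normal followers at $c_n$ and let all false messages equal $c_m$. All errors stay in $[0,c_m]$. Followers with no path to $\mathcal V_L$ hear only each other and false messages, which gives (a).

Each false message has weight at least $e^{-\sigma c_m^2}/d$. A follower that hears no normal leader averages only the values $c_n$ and $c_m$ in its first step. This gives (b).

For (c), scale so that $c_n=1$. Three normal leaders feed followers $1,3,4$, which also hear each other. Follower $2$ hears $1,3,4$. Agents $3$ and $4$ misbehave, sending $-3$ to follower $1$ and $3$ to follower $2$. Let $e_1(0)=-1$ and $e_2(0)=1$.

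While $e_1\in[-\frac65,0]$, follower $1$ is closer to $0$ than to $-3$, so its false messages have total weight at most $\frac25$. Hence $e_1$ never leaves this interval.

Suppose that up to time $k$ follower $2$ has been at least as close to $3$ as to $e_1$, which is true for $k=0$. Its false messages then have total weight at least $\frac23$, so $e_2(k+1)\in[\frac85,3]$. The supposition therefore holds at $k+1$. ∎

**Remark 1.** By (b), the exact safety claim of [1, Theorem 2] cannot hold in general. For $h=2$, that theorem also admits $(1+\sqrt2)c_n<c_m\le3c_n$, where (c) rules out the ultimate bound. Adding copies of follower $2$ and further layers extends (c) to every $h\ge2$. These limits concern DACC. Other rules, such as hard thresholds built from $c_n$, need not obey them.

### 4.2 Sufficient condition for LRUUB

**Theorem 1.** *Let $c_m>3c_n$. There are $\sigma_0,\beta,C>0$, depending only on $N,\eta_0,c_n,c_m$, such that the following holds. Under Assumptions 1 and 2, with $\sigma\ge\sigma_0$ and $\eta=\sigma^{-(N+1)}$, every trajectory of (2)–(3) satisfies*
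$$\|\mathbf e(k)\|\le c_n+e^{-\beta\sigma}\ \ (k\ge0),\qquad \|\mathbf e(k)\|\le e^{-\beta\sigma}\ \ (k>e^{\sigma c_m^2}), \tag{7}$$
$$\limsup_{k\to\infty}\|\mathbf e(k)\|\le C\sigma^{(N+1)/2}e^{-\sigma c_m^2}. \tag{8}$$
*In particular, LRUUB with any given tolerance holds for all large $\sigma$.*

By Proposition 1(b), the bound (8) is optimal up to the polynomial factor. The proof uses three lemmas. The first bounds the disturbance.

**Lemma 1.** *Let Assumption 2 hold, with $\eta\le\eta_0$, $0<B<c_m/3$ and $2\sigma(c_m-B)^2\ge1$. Suppose $|e_j(k)|\le B$ and $\langle e_j^2\rangle_k^\eta\le B^2$ for all normal $j$. Then $r_{ij}(k)\le4B^2$ on arcs, and*
$$|w_i(k)|\le\delta_Be^{\sigma\rho_i(k)},\qquad \delta_B=2f\eta^{-1/2}(c_m-B)e^{-\sigma(c_m-B)^2}.$$

*Proof.* Let $z=z_{ij}$ be a false message sequence, $t=\eta/\eta_0$ and $u(k)=\langle z^2\rangle^\eta_k-t\langle z^2\rangle_k^{\eta_0}$. Then $u(0)=(1-t)z(0)^2$ and
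$$u(k)=(1-\eta)u(k-1)+\eta(1-t)\langle z^2\rangle^{\eta_0}_{k-1}.$$
Thus $u(k)\ge(1-t)c_m^2$, and $\langle z^2\rangle_k^\eta\ge c_m^2$. Minkowski's inequality gives $\sqrt{r_{ij}}\ge c_m-B>2B$ for misbehaving $j$, and $\sqrt{r_{ij}}\le2B$ on arcs.

With $\bar e=\sum_lp_{il}e_l$, we have $w_i=\sum_{j\in\mathcal V_M\cap\mathcal V_i^{in}}a_{ij}(z_{ij}-\bar e)$. In this sum $a_{ij}\le e^{-\sigma(r_{ij}-\rho_i)}$ and
$$|z_{ij}-\bar e|\le\sqrt{r_{ij}/\eta}+2B\le2\sqrt{r_{ij}/\eta}.$$
Finally, $xe^{-\sigma x^2}$ decreases for $x\ge c_m-B$. ∎

The second lemma is a Markov-chain form of the coin theorem of Brody and Verbin [7] and Steinberger [8]; see also the multiplicative estimates in [9]. We claim no novelty for it, and prove the form we need in Appendix A.

**Lemma 2.** *Let $(Y_t)$ be a Markov chain with kernels $P_t$, at most $m$ states at each time, and at most $T$ steps, where $T\ge3$. For functions $F_t$ with values in $[0,1]$, put*
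$$V(F)=\mathbb E\sum_t|F_{t+1}(Y_{t+1})-F_t(Y_t)|,\qquad \mathrm{Dr}(F)=\mathbb E\sum_t|P_tF_{t+1}-F_t|(Y_t).$$
*Then $V(F)\le(17\ln T)^{m-1}(1+\mathrm{Dr}(F))$.*

The third lemma needs some preparation. Fix $B\in(c_n,c_m/3)$, divide all values by $B$ and multiply $\sigma$ by $B^2$. We may then assume $c_n<1$ and $c_m>3$. Since $n<N$, Design A gives
$$\sigma^{n+1}\eta\to0,\qquad \ln(1/\eta)=o(\sigma). \tag{9}$$
There are finitely many networks with at most $N$ agents, so we fix one.

Fix $K\ge1$ and **suppose that $\|\mathbf e(k)\|\le1$ for all $k<K$**. On arcs and at these times, $r_{ij}$ lies in $[0,4]$ and changes by at most $4\eta$ per step. For large $\sigma$, Lemma 1 gives
$$|w_i(k)|\le\delta\pi_i(k),\qquad \pi_i(k)=e^{-\sigma(4-\rho_i(k))}\in[e^{-4\sigma},1], \tag{10}$$
where $\delta=e^{-\sigma((c_m-1)^2-4)+o(\sigma)}$.

We use the standard backward Markov chain of an averaging system (see, e.g., [10]). Let $T=\lceil e^{5\sigma}\rceil$ and $K_0=\max\{0,K-T\}$. Start at any $X_K=i_0\in\mathcal V_F$ and run down to time $K_0$, with
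$$\mathbb P(X_k=j\mid X_{k+1}=i)=p_{ij}(k).$$
Leaders are absorbing. Put $\mu_k(i)=\mathbb P(X_k=i)$. Define the *mismatch* of an arc, and the mismatch seen by the chain, as
$$\chi_{ij}(k)=|e_j(k)-e_i(k+1)|+\mathbf 1[j\in\mathcal V_L],\qquad D(k)=\sum_{i\to j}\sum_{t=0}^{2n}\mu_{k-t}(i)\,p_{ij}(k)\chi_{ij}(k).$$

The next lemma is the key step. It says that wherever the chain is exposed to false messages, it also sees a comparable mismatch at nearby times. The proof is in Appendix B.

**Lemma 3.** *Fix $\zeta>0$ and let $W=\lceil\sigma/\eta\rceil$. For all large $\sigma$, uniformly in the trajectory, $K$ and $i_0$,*
$$\mu_k(i)\pi_i(k)\le e^{\zeta\sigma}\Big(e^{-6\sigma}+\sum_{|k'-k|\le W}D(k')\Big)$$
*for all $i\in\mathcal V_F$ and $K_0+2W\le k\le K-2W$.*

**Proof of Theorem 1.** Let
$$\Pi=\sum_{k=K_0}^{K-1}\sum_{i\in\mathcal V_F}\mu_{k+1}(i)\pi_i(k).$$
The proof has four parts.

• *First, we bound the total mismatch.* Fix $1\le t\le2n+1$ and follow the process $e_{X_k}(k+t)$ for $K_0\le k\le K-1-t$. Its variation is
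$$V_t=\sum_{k=K_0}^{K-2-t}\sum_{i\to j}\mu_{k+1}(i)p_{ij}(k)\,|e_j(k+t)-e_i(k+t+1)|.$$
By (5),
$$\sum_jp_{ij}(k+t)\big(e_j(k+t)-e_i(k+t+1)\big)=-w_i(k+t).$$
Also $p_{ij}(k+t)=(1+O(\sigma\eta))p_{ij}(k)$ and $\pi_i(k+t)\le2\pi_i(k)$. So the total drift of the process is at most $O(\sigma\eta)V_t+2\delta\Pi$.

Merge the leaders into one state, rescale the values to $[0,1]$, and apply Lemma 2 with $m=n+1$:
$$V_t\le O(\sigma^n)\big(1+\sigma\eta V_t+\delta\Pi\big).$$
By (9), the term in $V_t$ can be absorbed on the left. The chain enters a leader at most once, so the indicator terms in $D$ sum to $O(1)$. Therefore
$$\sum_{k=K_0+2n+1}^{K-2}D(k)\le O(\sigma^n)(1+\delta\Pi). \tag{11}$$

• *Second, we bound $\Pi$.* Let $3\zeta=\min\{1,(c_m-1)^2-4\}$. Times within $2W+1$ of either end contribute $O(W)$ to $\Pi$. For the other times use $\pi_i(k)\le2\pi_i(k+1)$, Lemma 3 and (11). Since $W=e^{o(\sigma)}$ and $Te^{-6\sigma}\le1$,
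$$\Pi\le e^{\zeta\sigma+o(\sigma)}(1+\delta\Pi).$$
As $\delta\le e^{-3\zeta\sigma+o(\sigma)}$, it follows that $\Pi\le e^{\zeta\sigma+o(\sigma)}$.

• *Third, we prove (7).* Iterating (5) and using (10),
$$|e_{i_0}(K)|\le\mathbb P(X_{K_0}\in\mathcal V_F)\,\|\mathbf e(K_0)\|+\delta\Pi.$$
If $K\le T$, this is at most $c_n+e^{-\zeta\sigma}$. If $K>T$, then $\Pi\ge Te^{-4\sigma}\,\mathbb P(X_{K_0}\in\mathcal V_F)$, so
$$|e_{i_0}(K)|\le(e^{-\sigma}+\delta)\Pi\le e^{-\zeta\sigma}.$$
Both bounds hold, and are below $1$, once $\sigma$ exceeds a value independent of $K$ and the trajectory. Induction on $K$ therefore removes the supposition $\|\mathbf e(k)\|\le1$. Since $T\le e^{\sigma c_m^2}$, (7) follows.

• *Fourth, we prove (8).* By the third part, Lemma 1 applies with $B=2e^{-\zeta\sigma}$ for all large $k$. It gives $|w_i(k)|=O(\eta^{-1/2}e^{-\sigma c_m^2})$ and, by (4), $p_{ij}(k)\ge1/(2d)$ on arcs. By Assumption 1,
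$$\|\mathbf e(k+n)\|\le\big(1-(2d)^{-n}\big)\|\mathbf e(k)\|+O(\eta^{-1/2}e^{-\sigma c_m^2}).$$
Take the upper limit and undo the scaling. ∎

**Corollary 1.** *Let $c_m>3c_n$ and let Assumption 2 hold. If the graph is strongly $(f+1)$-robust with respect to the leaders, Theorem 1 applies to every placement of misbehaving agents with at most $f$ in each normal follower's neighborhood.*

*Proof.* Suppose the set of normal followers with no path to $\mathcal V_L$ is nonempty. One of its members has $f+1$ in-neighbors outside it. One of these is normal, and so is a leader or has a path to one. This is a contradiction. ∎

### 4.3 An explicit sufficient condition

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every normal follower have a self-loop, and let $\epsilon\in(0,c_n)$ satisfy $c_m>3(c_n+\epsilon)$. Then Design B achieves LRUUB with tolerance $\epsilon$.*

*Proof.* Put $H_0=H-h$, $\kappa_0=s\,d^{-H_0}e^{-4\sigma B^2}$ and $\kappa=(e^2d)^{-h}\kappa_0$. Condition (6) says $2H\delta_B\le\kappa$. The self-loops give $\rho_i=0$. So while the errors have stayed in $[-B,B]$, we have $|w_i|\le\delta_B$, $p_{ii}\ge1/d$ and $p_{ij}\ge e^{-\sigma r_{ij}}/d$.

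Suppose the errors have stayed in $[-B,B]$ up to time $k_0$, and $\|\mathbf e(k_0)\|\le M$ with $\epsilon/2\le M\le c_n$. By induction,
$$\|\mathbf e(k)\|\le M+(k-k_0)\delta_B\le M+\epsilon/4,\qquad k_0\le k\le k_0+H.$$
On this interval $y_j(k)=M+(k-k_0)\delta_B-e_j(k)$ is nonnegative, and $y_i(k+1)\ge\sum_jp_{ij}(k)y_j(k)$.

Take an arc $i\to j$ and $k_0+H_0\le k<k_0+H$. There are two cases.

- If $|e_i-e_j|\le s$ at all times in $(k-H_0,k]$, then $r_{ij}(k)\le s^2+4B^2e^{-\eta H_0}\le2/\sigma$. Hence $y_i(k+1)\ge y_j(k)/(e^2d)$.
- Otherwise $\max\{y_i(k'),y_j(k')\}>s$ at some such time $k'$. Then $y_i(k'+1)\ge se^{-4\sigma B^2}/d$, and the self-loop gives $y_i(k+1)\ge\kappa_0$.

Leaders have $y_j\ge M\ge\kappa_0$. By induction on $l$, a follower at distance $l$ from $\mathcal V_L$ has $y_i(k)\ge(e^2d)^{-l}\kappa_0$ for $k_0+H_0+l\le k\le k_0+H$. The same argument applies to $-\mathbf e$, so
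$$\|\mathbf e(k_0+H)\|\le M+H\delta_B-\kappa\le M-\kappa/2.$$
Start from $k_0=0$ and $M=c_n$, and repeat with $M$ replaced by $\max\{M-\kappa/2,\epsilon/2\}$. This proves both conditions, with $k_f=H\lceil2c_n/\kappa\rceil$. ∎

## 5. Numerical Example

We evaluate the design conditions on the data of [1]; no simulation is involved. These data are $c_n=\pi$, $c_m=3.1\pi$, $\epsilon=10^{-3}$, $\eta=\eta_0=0.4$, $f=3$, $g=2$ and maximum in-degree $9$.

Condition (1) fails for every $h\ge5$, whereas Theorem 1 applies at every depth. With self-loops, $d=10$. For $h=4$ and $\sigma=19$, the two sides of (6) are about $76$ and $72$. For $h=20$ and $\sigma=37$, they are about $148$ and $146$. Theorem 2 therefore applies in both cases.

## 6. Conclusion

Under a static reference and Assumption 2, DACC can be tuned to any tolerance on every network satisfying Assumption 1 if and only if $c_m>3c_n$. The threshold does not grow with the depth. Two quantitative questions remain. The value $\sigma_0$ in Theorem 1 comes from a compactness argument and is not explicit, and the settling-time bounds in both theorems are exponential in the gain.

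## Appendix A. Proof of Lemma 2

For $m=1$ we have $V=\mathrm{Dr}$. Assume the lemma for $m-1$ states, with constant $C'=(17\ln T)^{m-2}$.

*Martingales.* Let $M_t$ take values in $[0,1]$, with $P_tM_{t+1}=M_t$ at every state. Put $Z_t=M_t-\min M_t$ and $b_t=\min M_t-\min M_{t+1}\ge0$. Then
$$P_tZ_{t+1}=Z_t+b_t,\qquad \mathbb EZ_0+\sum_tb_t\le\mathbb EM_0.$$
On the sets $\{Z_t>0\}$, which have at most $m-1$ states, define the Doob-type stochastic kernels
$$\hat P_t(x,y)=\frac{P_t(x,y)Z_{t+1}(y)}{Z_t(x)+b_t}.$$
Let $\Phi_t=\ln\max\{Z_t,T^{-2}\}\in[-2\ln T,0]$. We have $\hat P_t(1/Z_{t+1})\le1/Z_t$, and $-\Phi$ is a concave nondecreasing function of $1/Z$. So $\Phi$ is a $\hat P$-submartingale, with total drift at most $2\ln T$. By the induction hypothesis, its variation along any $\hat P$-chain is at most $4C'\ln T$.

Let $\nu_t(x)=\mathbb P(Y_t=x)Z_t(x)$. The measure $\mathbb P(Y_t=x)P_t(x,y)Z_{t+1}(y)$ exceeds $\nu_t(x)\hat P_t(x,y)$ by a nonnegative measure of mass $b_t$. Thus $(\nu_t)$ is a superposition of $\hat P$-chains started at various times, with total mass at most $\mathbb EM_0$.

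Since $1-1/u\le\ln u$, along the original chain
$$(M_{t+1}-M_t)^+\le(Z_{t+1}-Z_t)^+\le T^{-2}+Z_{t+1}|\Phi_{t+1}-\Phi_t|.$$
Martingale increments have mean zero, so summing gives
$$V(M)\le\frac2T+4\ln T\sum_tb_t+8C'\ln T\,\mathbb EM_0\le\frac2T+12C'\ln T\,\mathbb EM_0. \tag{12}$$

*General functions.* Let $T'$ be the last time and $E_s=P_sF_{s+1}-F_s$. Then
$$F_t(Y_t)=\mathbb E[F_{T'}(Y_{T'})\mid Y_t]-\sum_{s=t}^{T'-1}\mathbb E[E_s(Y_s)\mid Y_t].$$
Apply (12) to the at most $2T+1$ martingales with terminal functions $F_{T'}$, $E_s^+$ and $E_s^-$. The removal of the term $s=t$ at each step adds $\mathrm{Dr}(F)$ in total. Hence
$$V(F)\le\mathrm{Dr}(F)+5+12C'\ln T\,(1+\mathrm{Dr}(F))\le17C'\ln T\,(1+\mathrm{Dr}(F)).\qquad∎$$

## Appendix B. Proof of Lemma 3

The use of exponential costs and forest formulas follows the method of Freidlin and Wentzell [11]. Here the costs are generated by the trajectory itself.

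Suppose the lemma fails along a sequence $\sigma\to\infty$. Shift time so that it fails at $k=0$. We pass to subsequences freely, and may take $i$ fixed. Then
$$\mu_0(i)\ge e^{-6\sigma},\qquad D(k)\le e^{-\zeta\sigma}\mu_0(i)\pi_i(0)\quad(|k|\le W). \tag{13}$$

By the Arzelà–Ascoli theorem, we may assume that on each arc $r_{uj}(\lfloor\tau/\eta\rfloor)$ converges locally uniformly on $\mathbb R$ to a Lipschitz function $\bar r_{uj}(\tau)\in[0,4]$. Define $\bar\rho_u$ and $\bar\gamma_{uj}$ accordingly. The cost of a walk is the sum of the costs of its arcs.

Call an arc *free* if $\bar\gamma_{uj}(0)=0$. Every normal follower has a free arc. Choose $\gamma_*>0$ such that $\bar\gamma_{uj}(0)\ge\gamma_*$ on all other arcs.

**Step 1: a component visited shortly before $i$.** Let
$$s=(\ln\sigma)^{-1/2},\qquad R=2\lceil s/\eta\rceil,\qquad J_0=\lceil7/\gamma_*\rceil,\qquad J=nJ_0.$$
On $[0,JR]$ all costs equal $\bar\gamma(0)+o(1)$, and $JR=e^{o(\sigma)}$. By (4) and a union bound, the probability of at least $J_0$ non-free steps in this interval is at most $e^{-7\sigma+o(\sigma)}\le\mu_0(i)/2$.

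Consider the strongly connected components of the graph of free arcs. On any other path with $X_0=i$, fewer than $J$ steps in $[0,JR]$ are non-free or change component. So one of the $J$ blocks of length $R$ contains no such step.

Hence there are a component $S\subseteq\mathcal V_F$, which we may take fixed, and a block $[k_1,k_1+R]\subseteq[0,JR]$ with the following property. The event $\mathcal B$ that the chain stays in $S$ and uses only free arcs during the block satisfies
$$\mathbb P(\mathcal B,\ X_0=i)\ge\mu_0(i)/(2Jn).$$
Put $\alpha=\mathbb P(\mathcal B)$, so that $\alpha\ge e^{-7\sigma}$.

Let $\ell$ be the least limiting cost, at $\tau=0$, of a path from $S$ to $i$. It is the same from every node of $S$. Every walk contains the arcs of a simple path with the same ends. A union bound over these paths and the times of their steps gives $\mathbb P(X_0=i\mid X_{k_1}=u)\le e^{-\sigma\ell+o(\sigma)}$ for $u\in S$. Thus $\mu_0(i)\le\alpha e^{-\sigma\ell+o(\sigma)}$, and (13) yields
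$$D(k)\le\alpha e^{-\sigma\Delta}\quad(|k|\le W),\qquad \Delta:=\ell+4-\bar\rho_i(0)+\zeta/2>0. \tag{14}$$

Call an arc with tail in $S$ an *$S$-arc*. Suppose that at a time $k=O(1/\eta)$,
$$\mathbb P(X_k\in S)\ge\alpha e^{-o(\sigma)}\quad\text{and all free $S$-arcs have cost }o(1). \tag{15}$$
Take a walk from $S$ with at most $n+1$ arcs and cost $c$ at time $k$. The chain can go from the likeliest node of $S$ to the tail of any arc of this walk in at most $2n$ steps. By (4), the definition of $D$ and (14), every arc of the walk satisfies
$$\chi_{uj}(k)\le e^{-\sigma(\Delta-c)+o(\sigma)}. \tag{16}$$

**Step 2: for each fixed $A>0$, (15) holds uniformly on $[-A/\eta,\,k_1+R]$.** Let $b=\min\{\gamma_*,\Delta\}/4$. Call $k$ *regular* if

- $k\ge-A/\eta$;
- every free $S$-arc has $\chi(k)\le\sigma^{-2}$;
- every non-free $S$-arc has cost at least $b$ at time $k$.

Let $k_2$ be the largest irregular time not exceeding $k_1+R$. Statement (15) holds on the block, so $k_2<k_1$ by (16). We first prove (15) on $I=[k_2,k_1+R]$.

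For arcs $u\to j$ and $u\to j'$, the difference $x=r_{uj}-r_{uj'}$ satisfies
$$|x(k)-(1-\eta)x(k-1)|\le4\eta\big(\chi_{uj}(k)+\chi_{uj'}(k)\big). \tag{17}$$
For two free $S$-arcs and $k\le k'$ in $I$, this gives
$$x(k)=a\,x(k')+O(\sigma^{-2}),\qquad a=(1-\eta)^{k-k'}\in[1,e^{A+1}].$$
In particular, $x=o(1)$ on $I$, and $x$ changes by $o(\eta)$ per step. Non-free $S$-arcs cost at least $b/2$ on $I$, so $\rho_u$ is attained on a free arc. Hence free $S$-arcs cost $o(1)$ on $I$.

Let $p^\circ_{uj}$ be $p_{uj}$ renormalized over the free arcs leaving $u\in S$. On $I$ we then have $p^\circ\ge p\ge(1-O(e^{-\sigma b/2}))p^\circ$ on these arcs, and
$$p^\circ(k)\asymp p^\circ(k')^a,\qquad \ln p^\circ(k)=o(\sigma),\qquad \ln\frac{p^\circ(k)}{p^\circ(k-1)}=o(\sigma\eta). \tag{18}$$

Let $Q(k)=(p^\circ_{uj}(k))_{u,j\in S}$. If no free arc leaves $S$, then $Q$ is stochastic, and (15) on $I$ follows from $|I|=e^{o(\sigma)}$.

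Otherwise let $G=(\mathrm{Id}-Q)^{-1}$, whose entries are positive. We use the matrix-forest theorem [12, Theorem 1.2]. It expresses $G_{uv}$ as a ratio of two sums of products of arc probabilities. The denominator runs over acyclic choices of one outgoing arc at each node of $S$. The numerator runs over such choices on $S\setminus\{v\}$ that lead from $u$ to $v$. Consequently every entry of $G$ also satisfies the three relations (18).

Put $U=s^2/(\sigma\eta)$. We claim that $G_{vv}(k')>U$ for some $v\in S$ and $k'\in[k_1+R/2,k_1+R]$. If not, then $y=G\mathbf 1$ has entries in $[1,nU]$ on this interval, because $G_{uv}\le G_{vv}$. Therefore
$$Q(k)y(k)=y(k)-\mathbf 1\le\Big(1-\frac1{nU}\Big)e^{o(\sigma\eta)}\,y(k+1).$$
Multiplying over the $R/2$ steps gives $\alpha\le nUe^{-\sigma/(2ns)}<e^{-7\sigma}$, a contradiction.

For this $k'$ and $k\in[k_2,k_1]$ we have $a\ge1+s$. By (9), $U\ge\sqrt\sigma$. So (18) shows that $\sigma\eta\,G_{vv}(k)$ is at least a constant times
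$$s^2U^s\ge\frac{e^{\sqrt{\ln\sigma}/2}}{\ln\sigma}\to\infty.$$
Let $\varphi(k)$ be column $v$ of $G(k)$. For $k_2\le k<k_1$,
$$Q(k)\varphi(k)=\varphi(k)-\mathbf 1_v\ge(1-o(\sigma\eta))\,\varphi(k+1).$$
There are $O(1/\eta)$ steps, and $\ln\varphi=o(\sigma)$. So from any node of $S$ at time $k_1$, the chain stays in $S$ down to time $k$ with probability $e^{-o(\sigma)}$. This proves (15) on $I$.

It remains to see why $k_2$ is irregular. By (16), free $S$-arcs have $\chi(k_2)\le\sigma^{-2}$. Suppose a non-free $S$-arc $u\to j$ costs less than $b$ at $k_2$. Take a free arc $u\to j'$ and put $x=r_{uj}-r_{uj'}$, so that $x(k_2)<b$.

If $x(k-1)<b$ with $k_2<k\le k_1$, then $\gamma_{uj}(k)\le b+o(1)\le\Delta/2$. By (16) and (17),
$$x(k)\le(1-\eta)b+o(\eta)<b.$$
Hence $x(k_1)<b$, contradicting $x(k_1)\ge\gamma_*-o(1)$. Therefore $k_2<-A/\eta$, which completes Step 2.

**Step 3: the limiting equations.** Fix $v\in S$. Since $\alpha>0$, the node $v$ lies on a cycle of free arcs, of some length $q\le n$. Applying (16) around this cycle gives
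$$|e_v(k+q)-e_v(k)|\le e^{-\sigma\Delta+o(\sigma)},\qquad -A/\eta\le k\le R-q.$$
Let $\psi$ be the $q$-periodic extension of $e_v(0),\dots,e_v(q-1)$. Since $1/\eta=e^{o(\sigma)}$, we get $e_v=\psi+o(1)$ on $[-A/\eta,R]$. Along a subsequence, the mean of $(\psi(k+1)-\psi(k))^2$ over one period tends to a limit $\Omega$, which does not depend on $A$.

Call a walk $v=v_0\to\dots\to v_l$ with $l\le n+1$ *cheap at $\tau\le0$* if its limiting cost at $\tau$ is less than $\Delta$. By (16), its mismatches are $o(1)$ at the times corresponding to a neighborhood of $\tau$ in $(-\infty,0]$, and for $n+1$ steps beyond them. So a cheap walk contains no leader, and at those times
$$e_{v_t}(k)=e_v(k+t)+o(1)=\psi(k+t)+o(1).$$
Up to $o(1)$, the filter input on each of its arcs is therefore $q$-periodic with mean $\Omega$. Summing the filter recursion and passing to the limit gives, near $\tau$,
$$\bar r_{uj}'=\Omega-\bar r_{uj}\quad\text{on every arc of a cheap walk.}$$

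Let a cheap walk with at most $n$ arcs end at $u$. It stays cheap when we append any arc that attains $\bar\rho_u(\tau)$. Near $\tau$, only those arcs can attain the minimum. Hence, writing $c(\cdot)$ for the limiting cost of the walk,
$$\bar\rho_u'=\Omega-\bar\rho_u,\qquad c'=-c. \tag{19}$$

**Step 4: $\Delta\le4-\Omega$.** By Assumption 1, there is a simple path from $v$ to a leader. It is not cheap at $0$, so it has a first arc $u\to j$ with $\bar\gamma_{uj}(0)>0$.

By (19), the part of the path before this arc has cost $0$ on all of $(-\infty,0]$. So $\bar\rho_u$ is a bounded solution of (19) on that half-line, which forces $\bar\rho_u\equiv\Omega$.

If $\bar\gamma_{uj}<\Delta$ on the whole half-line, then (19) gives $\bar\gamma_{uj}(\tau)=e^{-\tau}\bar\gamma_{uj}(0)$, which is unbounded. So at some $\tau\le0$ we have $\Delta\le\bar\gamma_{uj}(\tau)\le4-\Omega$.

**Step 5: the contradiction.** Take a simple path from $v$ to $i$ with limiting cost $c(\tau)$ and $c(0)=\ell<\Delta$. Let $(\tau_0,0]$ be the maximal interval on which it is cheap. By (19), the function $y=c+4-\bar\rho_i$ satisfies
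$$y'=(4-\Omega)-y\quad\text{on }(\tau_0,0].$$
If $\tau_0=-\infty$, boundedness gives $y\equiv4-\Omega\ge\Delta$. If $\tau_0$ is finite, then $y(\tau_0)\ge c(\tau_0)=\Delta$, and $y(0)$ is a convex combination of $y(\tau_0)$ and $4-\Omega$. In both cases $y(0)\ge\Delta$. But (14) says $y(0)=\Delta-\zeta/2$. ∎

## References

[1] Y. Li, L. Wang, Distributed resilient secondary control for microgrids with attention-based weights against high-density misbehaving agents, arXiv:2409.11812, 2024.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram, Resilient asymptotic consensus in robust networks, IEEE J. Sel. Areas Commun. 31 (2013).

[3] J. Usevitch, D. Panagou, Resilient leader-follower consensus to arbitrary reference values, American Control Conference, 2018, arXiv:1802.09654.

[4] L. Yuan, H. Ishii, Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays, arXiv:2411.09954, 2024.

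[5] M. Yemini, A. Nedić, A. Goldsmith, S. Gil, Characterizing trust and resilience in distributed consensus for cyberphysical systems, arXiv:2103.05464, 2021.

[6] R. Huang, C. Liu, Y. Shi, Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds, arXiv:2605.11357, 2026.

[7] J. Brody, E. Verbin, The coin problem and pseudorandomness for branching programs, FOCS, 2010.

[8] J. Steinberger, The distinguishability of product distributions by read-once branching programs, IEEE Conference on Computational Complexity, 2013.

[9] E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal, Improved pseudorandomness for unordered branching programs through local monotonicity, STOC, 2018.

[10] B. Touri, A. Nedić, Product of random stochastic matrices, IEEE Trans. Autom. Control 59 (2014).

[11] M. I. Freidlin, A. D. Wentzell, Random Perturbations of Dynamical Systems, Springer, Chapter 6.

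[12] J. Pitman, W. Tang, Tree formulas, mean first passage times and Kemeny's constant of a Markov chain, Bernoulli 24 (2018), arXiv:1603.09017.
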